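# Curious Meta-RL: Learning Bayes-Optimal Exploration in Domains with Exponentially Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-rewards are often added in meta-reinforcement learning (meta-RL) to help the meta-learner discover how to explore. Potential-based ones leave the Bayes-optimal algorithm unchanged, but this does not tell us whether any pseudo-reward makes that algorithm learnable. We answer this question for domains such as procedurally generated games, where an unknown generator with a short description produces an exponentially large number $n$ of deterministic tasks. The answer depends on the number of episodes $L$ spent in each training task and the number $K$ available at deployment. For fixed horizon and accuracy, there is a threshold at $L\approx K\log n$, up to logarithmic factors. Above it, prediction-error curiosity with one random check per task learns a nearly Bayes-optimal algorithm from polynomially many unlabeled tasks. That number is independent of $n$, and no separation between tasks is assumed. Below the threshold, every meta-learner needs superpolynomially many tasks in the worst case, and over a range of parameters we prove matching bounds of $n^{\Theta(K/L)}$. Polynomial learnability survives arbitrarily noisy rewards and observations, but it can fail when the noisy states cannot be revisited.

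## 1 Introduction

Meta-RL trains an RL algorithm on tasks sampled from a domain, in the hope that it will explore new tasks from that domain optimally (Duan et al., 2016; Wang et al., 2016). The meta-learner has an exploration problem of its own. It is not rewarded for gathering a piece of information until it knows how to use it, and it cannot learn to use information that it never gathers (Liu et al., 2021). A popular remedy is to add intrinsic motivation during meta-training (Zhang et al., 2021; Zintgraf et al., 2021).

Lidayan et al. (2025) describe such pseudo-rewards as shaping in the Bayes-Adaptive MDP (BAMDP). They prove that shaping with a potential on histories preserves the Bayes-optimal algorithm, and they show empirically that it can speed up meta-learning. This leaves open when the Bayes-optimal algorithm can be found from a reasonable number of tasks. Existing guarantees for general domains either grow with the number $n$ of distinct tasks or require each training task to be known almost completely. Neither suits a level generator, whose short seed selects among exponentially many worlds that are each too large to explore.

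We show that the deciding resource is the length of a training lifetime. Suppose the generator has description length $\Lambda$, and its tasks have $S$ states, $A$ actions and horizon $H$. Then $O(\Lambda(SAHK)^2/\epsilon^2)$ tasks suffice to learn an $\epsilon$-Bayes-optimal algorithm for $K$ episodes, provided each is explored for about $KH\log(n)/\epsilon$ episodes. This can be a vanishing fraction of the task. The meta-learner ignores the task reward during training and follows a simple bounded monotone potential, the count of its own prediction errors. With shorter lifetimes it can compensate by using more tasks. We quantify the exchange by expanding the return of an arbitrary RL algorithm in the number of prediction errors it meets.

Next, we prove that this exchange is essentially the best possible. In particular, when training and deployment lifetimes are equal, no pseudo-reward can prevent an exponential cost. We finally consider the noisy TV problem (Burda et al., 2019). Noise that the agent can return to leaves the threshold in place. Noise that it cannot return to may conceal a useful message that takes superpolynomially many tasks to detect.

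## 2 Background

### 2.1 Tasks and RL Algorithms

A *task* $M$ is an episodic MDP with $S$ states, $A$ actions, horizon $H$ and start state $s_0$. Each state records its step index. Taking action $a$ in state $s$ produces a next state and an observation. The observation includes the reward and lies in a finite set of any size. Until Section 5, tasks are deterministic and $M(s,a)$ denotes this pair.

An *RL algorithm* $\bar\pi$ maps histories to actions during $K$ episodes in one task. Its return is a known function of the $K$-episode history with values in $[0,1]$, e.g., a normalized discounted sum of rewards. We write $\mathcal J_p(\bar\pi)$ for its expected return when $M$ is drawn from the prior $p$. A maximizer of $\mathcal J_p$ is *Bayes-optimal*; it is an optimal policy of the BAMDP defined by $p$ (Duff, 2002).

### 2.2 BAMDP Potential-Based Shaping

A *BAMDP potential-based shaping function* (BAMPF) is a pseudo-reward $\gamma\phi(h_t)-\phi(h_{t-1})$, where the potential $\phi$ is a function of the history (Ng et al., 1999; Lidayan et al., 2025). Lidayan et al. single out bounded monotone potentials as resistant to reward hacking. We use one with $\gamma=1$.

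### 2.3 Formulation of Meta-RL with an Unknown Prior

The true prior $p$ is an unknown member of a known countable class $\mathcal P$. The class carries weights $\omega$ that sum to one, and $\omega(p)\ge e^{-\Lambda}$ for some $\Lambda\ge1$. We call $\Lambda$ the *description length*. E.g., $\Lambda$ can be $\ln|\mathcal P|$ for a finite class, or proportional to program length for a class of generator programs.

A *meta-learner* receives $N$ independent tasks from $p$, one after another and without labels. It spends at most $L$ episodes in each, which we call a *life*. It then outputs a $K$-episode algorithm $\bar\pi$. Its *error* is
$$\max_{\bar\pi'}\mathcal J_p(\bar\pi')-\mathbb E[\mathcal J_p(\bar\pi)].$$
The longer lifetime is thus available only in training. At deployment the output gets the same $K$ episodes as the Bayes-optimal algorithm.

## 3 Curiosity Makes Bayes-Optimal Exploration Learnable

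### 3.1 Definition of the Curious Meta-Learner

A *route* $x$ is a sequence of at most $H$ actions. Running it takes one episode, and its *outcome* $M(x)$ is the resulting list of observations and states. The rest of the episode is discarded.

Fix a working prior $q$. For a history $h$ of routes and outcomes, let $q(h)$ be the probability of those outcomes given those routes, and let $q_h$ be the posterior. The *prediction* $\hat y_h(x)$ is the most probable value of $M(x)$ under $q_h$, with ties broken by a fixed rule. Its error probability is
$$\operatorname{err}_h(x)=q_h\big(M(x)\ne\hat y_h(x)\big).$$

Let $\phi(h)$ count the episodes of $h$ whose outcome differed from the prediction made just before them. This potential is monotone. Every wrong prediction at least halves $q(h)$, so it is also bounded by $\log_2(1/q(M))$. Its BAMPF is a form of prediction-error curiosity (Schmidhuber, 1991; Pathak et al., 2017), and the expected pseudo-reward for running $x$ is $\operatorname{err}_h(x)$.

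There are exponentially many routes, but the agent only needs one for each transition it believes it can reach.

**Definition 3.1 (Map).** Give $s_0$ the empty route and proceed layer by layer. For each nonterminal state $s$ that has a route $x_s$, and each action $a$, call $x_sa$ a *probe*. Let $\hat M_h(s,a)$ be the last transition in $\hat y_h(x_sa)$. If the state it leads to has no route yet, give it the route $x_sa$. We call $\hat M_h$ the *map*, and write $\mathcal X(h)$ for its set of at most $SA$ probes.

**Definition 3.2 (Curious Life).** Given $q$, a threshold $\eta$ and an integer $d$, start with an empty *archive* of probes and repeat the following *stage* $d$ times.

1. While some probe in $\mathcal X(h)$ or in the archive has $\operatorname{err}_h(x)>\eta$, run the one with the largest error probability and update $h$. These episodes are *curious*.
2. Add $\mathcal X(h)$ to the archive. List the archive, with repetitions, to length $dSA$. Run the probe at a uniformly random position and update $h$. This episode is a *spot check*.

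The life is cut off if it has not ended after $L$ episodes.

The *curious meta-learner* updates its weights across tasks by Bayes' rule. In task $j$ it leads a curious life, with history $h^j$, using the working prior
$$q_j=\sum_{p'\in\mathcal P}\omega_j(p')\,p',\qquad \omega_j(p')\propto\omega(p')\prod_{i<j}p'(h^i).\tag{1}$$
At the end it draws $J$ uniformly from $\{1,\dots,N\}$ and outputs a Bayes-optimal algorithm for $q_J$. This last step uses only the real return, so the output has no pseudo-reward to exploit.

### 3.2 Curious Meta-Learning Theorem

**Theorem 3.3.** *Let $p$ have description length $\Lambda$ and be supported on at most $n$ deterministic tasks. Fix $\epsilon\in(0,1)$ and $d\in\{1,\dots,K\}$, and set*
$$\eta=\frac{d\,(\epsilon/4)^{1/d}}{17KH},\qquad \delta=\frac{\epsilon}{24\,(5dSAHK)^d}.$$
*The curious meta-learner has error at most $\epsilon$ whenever*
$$L\ge d+\frac2\eta\left(\frac{\ln n}{\ln(1/\eta)}+2\ln\frac1\delta\right)\qquad\text{and}\qquad N\ge\frac{\Lambda}{2\delta^2}.$$

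*Proof sketch.* When curiosity stops, each probe is mispredicted with probability at most $\eta$. The return of any algorithm equals its return on the map, plus corrections that each require a particular probe to be mispredicted. A spot check can observe that event, and the next stage builds a new map conditioned on it. We then expand the corrections in the same way. After $d$ stages the remainder is $(O(KH\eta/d))^d$.

Both the expansion and a bound on its remainder are statistics of the life. So two priors that predict the curious life alike must assign similar returns to every algorithm. Bayes' rule learns to predict the life at a total cost of $\Lambda$. See Appendix A for the full proof. ∎

With a single spot check per task ($d=1$), the theorem gives
$$N=O\!\left(\frac{\Lambda(SAHK)^2}{\epsilon^2}\right),\qquad L=O\!\left(\frac{KH}{\epsilon}\left(\frac{\ln n}{\ln(2KH/\epsilon)}+\ln\frac{2SAHK}{\epsilon}\right)\right).$$
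E.g., for a maze generator with a $b$-bit seed, the lifetime is linear in $b$ and logarithmic in the number of states. The number of training mazes does not depend on $b$. The meta-learner need not see any maze twice or identify any maze completely.

## 4 Short Lifetimes Defeat Every Pseudo-reward

The next result holds for all meta-learners, whatever pseudo-rewards and computation they use. It already holds for deterministic bandits ($H=1$), with the average reward as the return.

**Theorem 4.1.** *Let $w\ge2$ and $Q\geq 2$ be powers of two, and let $k,D$ be positive integers with $8k\log_2Q\le D\le\sqrt Q/w$. Set $K=2kw$ and $n=Q^D$. There is a class of at most $Q^k$ priors, each supported on $n$ deterministic bandits with $Q(w+1)$ arms, with the following property. Any meta-learner that has error at most $1/4$ on every prior in the class, and uses*
$$L\le\frac{K\log_Qn}{44k},$$
*needs $N\ge Q^{k/2}/16-1$ tasks.*

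*Proof sketch.* Each task contains $Q$ clues, which are the values of a random polynomial of degree less than $D$. Reading a clue takes about $w$ pulls. The sum of $k$ particular clues names the rewarding arm, and the prior determines which $k$. A short life cannot read enough clues to notice the polynomial, so they look independent. It therefore learns almost nothing about the relevant set unless it touches all $k$ members. See Appendix B. ∎

E.g., take $w=2$, $D\approx Q^{1/4}$ and $k$ as large as allowed. Standard meta-training, with $L=K$, then needs $2^{\Omega(Q^{1/4})}$ tasks. The curious meta-learner needs only $\operatorname{poly}(Q)$ tasks, and pulls $O(\sqrt Q)$ of the $3Q$ arms in each.

Together the two theorems determine the rate at which lifetime substitutes for tasks.

**Corollary 4.2 (Lifetime–Task Trade-off).** *There is a constant $C$ such that the following holds. Let $Q$ be a sufficiently large power of $16$, let $K=Q^{1/4}$, and let $n=Q^D$ for a positive integer $D\le Q^{1/8}$. Consider deterministic bandit domains with at most $Q^2$ arms, description length at most $Q$, and at most $n$ tasks. For every $L\ge CK\ln Q$, the worst-case number of tasks needed for error $1/4$ is*
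$$n^{\Theta(K/L)}\quad\text{if } L\le KD/44,\qquad\text{and}\qquad Q^{O(1)}\quad\text{otherwise.}$$

In this range, polynomially many tasks suffice if and only if $L=\Omega(K\log_Qn)$.

## 5 Meta-Learning with Noisy TVs

### 5.1 Noise That Can Be Revisited

Now let each observation be drawn afresh from a distribution that depends on $(M,s,a)$, while the next state remains deterministic. This covers stochastic bandits, noisy rewards, and mazes containing TVs with arbitrarily many images. Priors are countably supported.

Prediction error no longer decays in such tasks. We replace it by the amount that the agent expects its prediction to *move* if it repeats the probe, which is zero for a TV known to show pure noise.

**Theorem 5.1.** *Suppose that tasks have deterministic next states and arbitrary random observations. Let $p$ have description length $\Lambda$ and Shannon entropy at most $\mathcal E$, where $\mathcal E\ge1$. Then there is a meta-learner with error at most $\epsilon$ that uses*
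$$L=O\!\left(\frac{KH\,\mathcal E}{\epsilon^2}\right)\qquad\text{and}\qquad N=O\!\left(\frac{\Lambda\,SA\,(KH)^2}{\epsilon^4}\right).$$
*Neither bound depends on the number of possible observations.*

*Proof sketch.* The spot check now repeats its probe many times. The task holds at most $\mathcal E$ nats, so whatever stays unpredictable after many repeats is almost entirely noise. The map is therefore close to the true task, on average, at each of its transitions. See Appendix C. ∎

Since we may take $\mathcal E=\ln n$, Theorem 4.1 shows that the product $K\mathcal E$ is necessary up to a logarithmic factor. Theorem 5.1 also covers arbitrary stochastic MDPs if the meta-learner may sample any transition during training. Treat each state-action pair as an arm whose observation includes the next state, and $K$ episodes as $KH$ pulls. The bound on $L$ then counts sampled transitions.

### 5.2 Noise That Cannot Be Revisited

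Without such access, a random start state is enough to break the result.

**Theorem 5.2.** *Let $Q$ be a power of two and $D\ge2$ an even integer with $4D\le Q^{1/4}$. Set $K=4D$. There is a class of $Q^Q$ priors, each of entropy at most $D^2\ln Q$, over one-step tasks with $Q$ equally likely start states and $2Q$ actions, with the following property. Any meta-learner with $L\le Q^{1/4}$ and error at most $1/4$ on every prior in the class needs $N\ge Q^{D/4}/24-1$ tasks.*

*Proof sketch.* In each start state one TV channel broadcasts secret shares of the location of the reward, and the others broadcast noise. Fewer than $D$ shares look like noise. The meta-learner rarely revisits a state, so it must guess many channels correctly within one life. See Appendix D. ∎

For $D\approx\log Q$, both $K$ and the entropy are polylogarithmic in $Q$. Yet lifetimes of $Q^{1/4}$ episodes still require superpolynomially many tasks.

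## 6 Related Work

**Intrinsic Motivation in Meta-RL** Zhang et al. (2021) and Zintgraf et al. (2021) give empirical evidence that intrinsic rewards help meta-training. Liu et al. (2021) separate exploration from exploitation using task identifiers, which we do not assume. Lidayan et al. (2025) prove that BAMPFs preserve the solution of the meta-RL problem. Viteri et al. (2026) ask when intrinsic rewards lead to exploration, and Elmoznino et al. (2026) ask whether in-context predictors can supply them. Our question is how many tasks are needed to learn an unknown domain.

**Sample Complexity of Meta-RL** A prior over $n$ tasks defines a latent MDP. With one episode per task, the sample complexity is exponential in $n$ (Kwon et al., 2021; 2024). For latent bandits, Kwon et al. (2022) obtain $\operatorname{poly}(A)+\operatorname{poly}(n,K)^{\min(n,K)}$. Bounds polynomial in $n$ hold when tasks are separated (Brunskill & Li, 2013; Chen et al., 2024). The closest result is that of Chen et al., who find a horizon threshold logarithmic in $n$ when every pair of tasks differs at every state-action pair. We need no separation, and above our threshold the number of tasks is independent of $n$. In return we need repeated episodes and deterministic next states.

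Tamar et al. (2022) and Rimon et al. (2022) assume that the training MDPs are given. Simchowitz et al. (2021) estimate particular parametric priors from short interactions. In supervised learning, Yang et al. (2013) show that a prior over a class of VC dimension $v$ is identifiable from $v$ random examples per task.

**Techniques** The curious episodes perform generalized binary search (Dasgupta, 2004), and the bound on $\phi$ is the halving argument (Littlestone, 1988). That conditioning removes dependence at a cost bounded by entropy is the idea of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Lemma A.1 is classical (Barron, 1987), and Foster et al. (2021) use such bounds in interactive learning. Sandwiching and truncated inclusion–exclusion come from work on bounded independence (Even et al., 1998; Bazzi, 2009). The new step in Lemma A.2 is to let curiosity re-center the expansion after every error. Lemma C.1 is a form of Hellinger subadditivity (Jayram, 2009), and both lower bounds use polynomial secret sharing (Shamir, 1979).

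## 7 Discussion

An agent that knows its domain can ignore information that has no value. A meta-learner does not yet know which information has value, and Theorem 4.1 shows that finding out by trial can take exponentially many tasks. Curiosity avoids this search by collecting everything that is cheap to learn, and the entropy of the domain limits how long that takes. This gives reward-agnostic intrinsic motivation a precise role in meta-RL. It also suggests making training lifetimes much longer than deployment lifetimes.

The guarantees are statistical. They assume that $\mathcal P$ contains the true prior, and both the update (1) and the final BAMDP planning step may be computationally intractable. The upper and lower thresholds agree up to constants in the range of Corollary 4.2; in general they differ by a factor of $H$ and by logarithms. With noisy observations we locate the threshold, but we do not prove a matching upper bound below it.

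## References

- A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.
- L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
- E. Brunskill and L. Li. Sample complexity of multi-task reinforcement learning. *UAI*, 2013.
- Y. Burda, H. Edwards, A. Storkey and O. Klimov. Exploration by random network distillation. *ICLR*, 2019.
- F. Chen, C. Daskalakis, N. Golowich and A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920, 2024.
- S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.
- Y. Duan et al. RL²: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779, 2016.
- M. Duff. *Optimal Learning*. PhD thesis, UMass Amherst, 2002.
- E. Elmoznino et al. Can in-context learning support intrinsic curiosity? arXiv:2606.19476, 2026.
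- G. Even, O. Goldreich, M. Luby, N. Nisan and B. Veličković. Efficient approximation of product distributions. *Random Struct. Algorithms*, 1998.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- T. S. Jayram. Hellinger strikes back. *RANDOM*, 2009.
- J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. arXiv:2102.04939, 2021.
- J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.
- J. Kwon, S. Mannor, C. Caramanis and Y. Efroni. RL in latent MDPs is tractable. arXiv:2406.01389, 2024.
- A. Lidayan, M. Dennis and S. Russell. BAMDP shaping: a unified framework for intrinsic motivation and reward shaping. *ICLR*, 2025.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
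- E. Liu, A. Raghunathan, P. Liang and C. Finn. Decoupling exploration and exploitation for meta-reinforcement learning without sacrifices. *ICML*, 2021.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- D. Pathak, P. Agrawal, A. Efros and T. Darrell. Curiosity-driven exploration by self-supervised prediction. *ICML*, 2017.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Z. Rimon, A. Tamar and G. Adler. Meta reinforcement learning with finite training tasks. *NeurIPS*, 2022.
- J. Schmidhuber. A possibility for implementing curiosity and boredom in model-building neural controllers. *SAB*, 1991.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.
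- A. Tamar, D. Soudry and E. Zisselman. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. *AAAI*, 2022.
- S. Viteri, L. Gomezjurado Gonzalez and C. Barrett. When do intrinsic rewards lead to exploration? arXiv:2610.02159, 2026.
- J. Wang et al. Learning to reinforcement learn. arXiv:1611.05763, 2016.
- L. Yang, S. Hanneke and J. Carbonell. A theory of transfer learning with applications to active learning. *Machine Learning*, 2013.
- J. Zhang et al. MetaCURE: Meta reinforcement learning with empowerment-driven exploration. *ICML*, 2021.
- L. Zintgraf et al. Exploration in approximate hyper-state space for meta reinforcement learning. *ICML*, 2021.

## A Proof of the Curious Meta-Learning Theorem

For a working prior $q$, consider the life that the meta-learner designs from $q$, with its random choices recorded in the history. Let $\kappa(q)$ be the KL divergence of the law of this life under $M\sim p$ from its law under $M\sim q$. Let $\theta(q)$ be the total variation distance between the two laws.

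### A.1 Learning to Predict the Life

**Lemma A.1.** *The update (1) satisfies $\mathbb E[\kappa(q_J)]\le\Lambda/N$, however the lives are designed.*

*Proof.* By telescoping,
$$\prod_jq_j(h^j)=\sum_{p'}\omega(p')\prod_jp'(h^j)\ge e^{-\Lambda}\prod_jp(h^j).$$
Hence $\sum_j\ln\big(p(h^j)/q_j(h^j)\big)\le\Lambda$. Given the earlier lives, the $j$th term has expectation $\kappa(q_j)$, because the probabilities of the agent's own choices cancel in the likelihood ratio. ∎

Almost surely $\omega_j(p)>0$, so the support of $q_j$ contains that of $p$. We fix a prior $q$ with this property and consider only tasks in its support.

### A.2 Expanding the Return in Prediction Errors

In this subsection the life is not cut off. It still ends, since every curious episode shrinks the finite support of the posterior.

Given an archive, a *round* is either one episode under an arbitrary deterministic policy, or a batch of at most $H$ archived probes. A *$k$-round function* $Y(M)$ is the output of a deterministic adaptive procedure that makes $k$ rounds in $M$. The procedure must be defined, with output in $[0,1]$, on all sequences of round outcomes, including those that no single task produces. The return of a deterministic RL algorithm is a $K$-round function.

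Write $m=dSA$.

**Lemma A.2.** *Let $h$ be a history between stages, with $j$ stages remaining. Let $Y$ be a $k$-round function for the archive at $h$, where $k+j\le2K$. There are functions $Z^-,Z^+$ of the completed life such that:*

1. *$\mathbb E[Z^-\mid M,h]\le Y(M)\le\mathbb E[Z^+\mid M,h]$ for every $M$ consistent with $h$;*
2. *$\mathbb E_q[Z^+-Z^-\mid h]\le(2H\eta)^j\binom{k+2j}{j}$;*
3. *$|Z^\pm|\le(5mKH)^j$.*

*Proof.* We use induction on $j$. For $j=0$ take $Z^-=0$ and $Z^+=1$.

For $j\ge1$, let $g$ be the history at which the curious episodes of the next stage stop. It suffices to prove the claims conditionally on $g$. Call a probe *available* if it lies in $\mathcal X(g)$ or in the old archive. Every available probe has $\operatorname{err}_g\le\eta<1/2$.

For a probe $x_sa\in\mathcal X(g)$, the prediction $\hat y_g(x_sa)$ has probability above $1/2$. So does its prefix. That prefix therefore equals $\hat y_g(x_s)$ and ends at $s$. Consequently
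$$M(x_sa)=\hat y_g(x_sa)\quad\Longrightarrow\quad M(s,a)=\hat M_g(s,a).\tag{2}$$

Simulate the procedure for $Y$, answering episodes from $\hat M_g$ and batches from $\hat y_g$. To round $r$ attach a list $x_{r,1},x_{r,2},\dots$ of at most $H$ available probes. For a batch, this is the batch itself. For an episode, it consists of $x_sa$ for each pair $(s,a)$ in the simulated trajectory. By (2), if $M$ agrees with the predictions on this list, then making that round in $M$ gives the simulated outcome.

Let $Y_r(M)$ be the output when the first $r$ rounds receive their simulated outcomes and the rest are made in $M$. Then $Y_0=Y$, and $Y_k$ is a constant. Define
$$e_{r,i}=\mathbf 1\{M(x_{r,i})\ne\hat y_g(x_{r,i})\},\qquad c_{r,i}=\prod_{i'<i}(1-e_{r,i'}).$$
The sum $\sum_ie_{r,i}c_{r,i}$ is the indicator that list $r$ contains a wrong prediction. When it vanishes, $Y_{r-1}=Y_r$. Hence
$$Y=Y_k+\sum_{r,i}e_{r,i}\,\big(c_{r,i}Y_{r-1}-c_{r,i}Y_r\big).\tag{3}$$

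All available probes belong to the new archive, so one batch computes $c_{r,i}$. Thus $c_{r,i}Y_{r-1}$ and $c_{r,i}Y_r$ are $(k-r+2)$-round functions for the new archive, after padding with an empty batch if needed. Since $(k-r+2)+(j-1)\le k+j$, the induction hypothesis applies to them at every history that can follow the spot check. Write $Z^\pm[\cdot]$ for the functions it provides.

Fix one position of $x_{r,i}$ in the archive list, and let $I_{r,i}$ indicate that the spot check selects it. This has probability $1/m$ independently of $M$, and when it happens $e_{r,i}$ is observed. Set
$$Z^\pm=Y_k+m\sum_{r,i}I_{r,i}\,e_{r,i}\,\big(Z^\pm[c_{r,i}Y_{r-1}]-Z^\mp[c_{r,i}Y_r]\big).$$

Claim 1 follows from (3) and the induction hypothesis.

For claim 2, condition on the history after the spot check, and then use $\mathbb E_q[mI_{r,i}e_{r,i}\mid g]\le\eta$. This gives
$$\mathbb E_q[Z^+-Z^-\mid g]\le\sum_{r=1}^k2H\eta\,(2H\eta)^{j-1}\binom{k-r+2j}{j-1}\le(2H\eta)^j\binom{k+2j}{j},$$
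where the last step uses $\sum_{t<k+2j}\binom t{j-1}=\binom{k+2j}j$.

For claim 3, we have $|Z^\pm|\le1+2mkH(5mKH)^{j-1}\le(5mKH)^j$, because $k\le2K$. ∎

### A.3 Bounding the Length of the Life

The working prior may contain far more than $n$ tasks. The next lemma uses only the support of the true prior.

**Lemma A.3.** *Under $M\sim q$, the life is cut off with probability at most $\delta+\theta(q)$.*

*Proof.* Fix the $d$ random positions, so that the life is a deterministic decision tree. Let $\beta=1/\ln(1/\eta)\le1$.

At a curious episode every outcome has conditional probability at most $1-\eta$. The vector $(P_y)$ of these probabilities is therefore majorized by $(1-\eta,\eta,0,\dots)$, and convexity gives
$$\sum_yP_y^{1+\beta}\le(1-\eta)^{1+\beta}+\eta^{1+\beta}\le1-\eta+\eta/e\le e^{-\eta/2}.$$
At a spot check the same sum is at most $1$.

Let $c(h)$ count the curious episodes in $h$. Replacing a node by its children does not increase the sum of $q(h)^{1+\beta}e^{\eta c(h)/2}$, which equals $1$ at the root. A history that is cut off has $c(h)\ge L-d$, so
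$$\sum_{h\text{ cut off}}q(h)^{1+\beta}\le e^{-\eta(L-d)/2}\le n^{-\beta}\delta^2.$$
At most $n$ of these histories are possible under $p$. By Hölder's inequality their total $q$-probability is at most $(n^\beta\cdot n^{-\beta}\delta^2)^{1/(1+\beta)}\le\delta$.

Now average over the positions. The histories that are impossible under $p$ have total $q$-probability at most $\theta(q)$, which completes the bound. ∎

### A.4 Proof of Theorem 3.3

The total variation distance between the two laws of the uncut life is the total excess of $q$-probability over $p$-probability. Lives of at most $L$ episodes contribute at most $\theta(q)$. By Lemma A.3, longer lives contribute at most $\delta+\theta(q)$.

Let $Y$ be the return of a deterministic algorithm $\bar\pi$. Apply Lemma A.2 at the empty history, with $j=d$ and $k=K$. The gap in claim 2 is at most
$$(2H\eta)^d\binom{K+2d}{d}\le\left(\frac{6eKH\eta}{d}\right)^d\le\frac\epsilon4.$$
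With $B=(5mKH)^d$, the three claims give
$$\mathcal J_p(\bar\pi)\le\mathbb E_p[Z^+]\le\mathbb E_q[Z^+]+2B\big(\delta+2\theta(q)\big)\le\mathcal J_q(\bar\pi)+\frac\epsilon4+2B\big(\delta+2\theta(q)\big).$$
The function $Z^-$ gives the corresponding lower bound. Both bounds extend to randomized algorithms by averaging.

By Lemma A.1, Pinsker's inequality and Jensen's inequality, $\mathbb E[\theta(q_J)]\le\sqrt{\Lambda/(2N)}\le\delta$. Therefore
$$\mathbb E\Big[\sup_{\bar\pi}\big|\mathcal J_p(\bar\pi)-\mathcal J_{q_J}(\bar\pi)\big|\Big]\le\frac\epsilon4+6B\delta=\frac\epsilon2.$$
A maximizer of $\mathcal J_{q_J}$ loses at most twice this supremum under $p$. ∎

## B Lower Bound Proofs

### B.1 Proof of Theorem 4.1

We may take $L=\lfloor Dw/22\rfloor$, the largest value allowed. The hypotheses imply $Q\ge256$ and $D\ge44k$, so $K\le L\le\sqrt Q$.

**The priors.** Let $\mathbb F$ be the field with $Q$ elements. Fix a map $\lambda:\mathbb F\to\{1,\dots,w\}$ that takes each value equally often. A task is specified by *clues* $(z_i)_{i\in\mathbb F}$ and a *treasure* $y$, all in $\mathbb F$.

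- For $i\in\mathbb F$ and $u\in\{1,\dots,w\}$, arm $(i,u)$ shows $z_i$ if $\lambda(z_i)=u$, and is blank otherwise. It pays $0$.
- There is one further arm for each element of $\mathbb F$. Arm $y$ pays $1$, and the others are blank and pay $0$.

For a set $U\subset\mathbb F$ of size $k$, the prior $p_U$ draws a uniform polynomial $f$ of degree less than $D$. It sets $z_i=f(i)$ and $y=\sum_{i\in U}z_i$. An algorithm that knows $U$ reads the relevant clues in $kw=K/2$ pulls, so the optimal return is at least $1/2$.

We compare $p_U$ with two auxiliary priors. Under $\nu$, all clues and the treasure are independent and uniform. The prior $\nu_U$ is $\nu$ conditioned on $y=\sum_{i\in U}z_i$, so $\nu_U\le Q\nu$.

**One life cannot tell $p_U$ from $\nu_U$.** Let $t=D-k\ge D/2$. Under either prior, any $t$ arms are determined by at most $D$ clues, and these clues are independent and uniform. So $p_U$ and $\nu_U$ give the same expectation to every function of *degree* at most $t$, meaning a sum of functions that each depend on at most $t$ arms.

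Let $Y\in[0,1]$ be computed by a decision tree of depth at most $T$ that never repeats an arm. We claim that for every $j\geq 0$ there are functions $P,W$ of degree at most $j$ with $|Y-P|\le W$ and
$$\mathbb E_\nu[W]\le\binom Tj\left(\frac2w\right)^j.$$
Moreover, this bound holds conditionally on any specified non-blank answers of arms that the tree does not pull.

For $j=0$ take $P=0$ and $W=1$. For a leaf and $j\ge1$ take $P=Y$ and $W=0$. Otherwise let $x$ be the first arm pulled. Let $Y_\bot$ and $Y_o$ be the functions computed by the subtrees after a blank answer and after a non-blank answer $o$. Then
$$Y=Y_\bot+\sum_o\mathbf 1\{x\text{ shows }o\}\,(Y_o-Y_\bot).$$
By induction on the depth, take $P_\bot,W_\bot$ for degree $j$, and take $P'_o,W'_o,P'_\bot,W'_\bot$ for degree $j-1$. Set
$$P=P_\bot+\sum_o\mathbf 1\{x\text{ shows }o\}(P'_o-P'_\bot),\qquad W=W_\bot+\sum_o\mathbf 1\{x\text{ shows }o\}(W'_o+W'_\bot).$$
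Given non-blank answers of other arms, $x$ is non-blank with $\nu$-probability at most $1/w$. The claim now follows from $\binom{T-1}j+\binom{T-1}{j-1}=\binom Tj$.

Taking $T=L$ and $j=t$, we obtain
$$\big|\mathbb E_{p_U}[Y]-\mathbb E_{\nu_U}[Y]\big|\le2\,\mathbb E_{\nu_U}[W]\le2Q\left(\frac{2eL}{tw}\right)^t\le2Q\,2^{-D/2}\le Q^{-k/2}.$$
Treat deployment as life $N+1$. Given the past and the learner's randomness, each life is such a tree, since repeated pulls reveal nothing. The full transcripts under $p_U$ and $\nu_U$ are therefore within $(N+1)Q^{-k/2}$ in total variation.

**The set $U$ stays hidden.** Suppose that a life pulls no arm belonging to some clue in $U$. Under $\nu_U$, the treasure is then uniform and independent of the clues that the life touches. So its transcript has the same probability under $\nu_U$ as under $\nu$.

The distance between the full transcripts under $\nu_U$ and $\nu$ is thus at most the $\nu$-probability that some life touches every clue in $U$. The law under $\nu$ does not depend on $U$. Averaged over a uniform $U$, this probability is at most
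$$(N+1)\binom Lk\Big/\binom Qk\le(N+1)Q^{-k/2}.$$

**Conclusion.** Under $\nu$, the deployed algorithm finds the treasure with probability at most $K/Q\le1/8$. Hence for some $U$ its expected return under $p_U$ is at most $1/8+2(N+1)Q^{-k/2}$. Error at most $1/4$ requires a return of at least $1/4$, so $N+1\ge Q^{k/2}/16$. ∎

### B.2 Proof of Corollary 4.2

For the upper bound, apply Theorem 3.3 with $d=\lceil C'KD/L\rceil$ for a large constant $C'$. For large $Q$ we have $d\le D\le K$. Also $1/\eta=\Theta(K/d)$, $1/\eta\ge Q^{1/8}$, and $\ln(1/\delta)=O(d\ln Q)$. The required lifetime is therefore $O(KD/d+K\ln Q)$, which is at most $L$ when $C'$ and $C$ are large enough. The number of tasks is $Q^{O(d)}=Q^{O(1+KD/L)}$.

For the lower bound, let $k$ be the largest power of two not exceeding $KD/(44L)$, and let $w=K/(2k)$. The hypotheses of Theorem 4.1 hold for large $C$ and $Q$, and its class has description length at most $k\ln Q\le Q$. So $N\ge Q^{\Omega(KD/L)}$. Finally, $Q^{KD/L}=n^{K/L}$. ∎

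## C Proof of Theorem 5.1

Write $\Delta(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$ for the squared Hellinger distance. We use three standard facts: $\sqrt\Delta$ is a metric, $\Delta\le\mathrm{KL}/2$, and marginalization does not increase $\Delta$.

**Lemma C.1.** *Let $P$ and $P'$ be laws of a finite sequence, with conditional laws $P_t$ and $P'_t$ for term $t$ given the past. Then*
$$\mathrm{TV}(P,P')^2\le4\,\mathbb E_{P'}\sum_t\Delta(P_t,P'_t).$$

*Proof.* Work under $P'$. Let $b$ be the likelihood ratio $P/P'$ of the past, and let $z^2$, with $z\geq 0$, be that of the next term. Conditionally on the past, $\mathbb E[z^2]\le1$ and $\mathbb E[z]=1-\Delta(P_t,P_t')$. We have
$$\frac1{1+bz^2}-\frac1{1+b}=\frac{b(1-z^2)}{(1+b)^2}+\frac{b^2(1-z^2)^2}{(1+b)^2(1+bz^2)}.$$
For $b>0$, Cauchy–Schwarz gives $(1+z)^2\le(1+1/b)(1+bz^2)$, so the last term is at most $(1-z)^2$. For $b=0$ it vanishes. The conditional expectation of the left side is thus at most
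$$(1-\mathbb E[z^2])+\mathbb E[(1-z)^2]=2\Delta(P_t,P'_t).$$
Summing over $t$ gives $\sum P'^2/(P+P')-\frac12\le2\,\mathbb E_{P'}\sum_t\Delta(P_t,P'_t)$. To finish, Cauchy–Schwarz gives
$$\mathrm{TV}(P,P')^2\le\frac12\sum\frac{(P-P')^2}{P+P'}=2\left(\sum\frac{P'^2}{P+P'}-\frac12\right).\qquad∎$$

**The meta-learner.** Now $M(s,a)$ and $M(x)$ are distributions, and the state sequence under $M(x)$ is deterministic. Let $q_h(x)$ be the predictive law of the outcome of $x$. Build $\mathcal X(h)$ and the next states of $\hat M_h$ as in Definition 3.1, using the most probable state sequence of each probe. Give $\hat M_h(s,a)$ the law of the last observation under $q_h(x_sa)$.

Fix an integer $\ell$. Let $q_{h,i}(x)$ be the predictive law after $i$ further runs of $x$, and score each probe by
$$u_h(x)=\frac1\ell\sum_{i=0}^{\ell-1}\mathbb E_q\big[\Delta(q_h(x),q_{h,i}(x))\mid h\big].$$
A curious episode runs the probe $x^*_h\in\mathcal X(h)$ with the highest score.

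A life draws $\tau$ uniformly from $\{0,\dots,\ell-1\}$ and runs $\tau$ curious episodes, reaching a history $h$. It then picks a uniform position in a list of $\mathcal X(h)$ padded to length $SA$, and runs that probe $\ell$ times. Thus $L\le2\ell$.

The weights are updated by (1). Let $\tilde q$ be the law of $\hat M_h$ when the life is designed from $q$ and $M\sim q$. The meta-learner outputs a Bayes-optimal algorithm for $\tilde q_J$.

**Every probe is predicted well.** Write $q=q_J$. Unconditional expectations below are over $J$, the earlier lives, $M\sim p$ and $h$.

Let $\kappa_h$ be the sum, over $x\in\mathcal X(h)$, of the KL divergence between the laws of $\ell$ runs of $x$ under $p_h$ and under $q_h$. By the chain rule and Lemma A.1,
$$\mathbb E[\kappa_h]\le\zeta:=SA\Lambda/N.$$
Define
$$v_h(x)=\mathbb E_p\big[\Delta(M(x),q_h(x))\mid h\big],\qquad r_h(x)=\frac1\ell\sum_{i=0}^{\ell-1}\mathbb E_p\big[\Delta(M(x),q_{h,i}(x))\mid h\big].$$
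The sum $\sum_i\mathbb E_p[\mathrm{KL}(M(x)\,\|\,q_{h,i}(x))\mid h]$ equals the mutual information under $p_h$ between $M$ and the $\ell$ runs, plus the divergence between the two laws of those runs. Hence
$$2r_h(x)\le(\operatorname{Ent}(p_h)+\kappa_h)/\ell.$$
By Pinsker's inequality, replacing $\mathbb E_q$ with $\mathbb E_p$ in the definition of $u_h(x)$ changes it by at most $\sqrt{\kappa_h}$.

Put $\xi_h=(\operatorname{Ent}(p_h)+\kappa_h)/\ell+\sqrt{\kappa_h}$. The triangle inequality for $\sqrt\Delta$ gives, for every probe,
$$v_h(x)\le2u_h(x)+2\xi_h,\qquad u_h(x)\le2v_h(x)+\xi_h.$$
Since $x_h^*$ maximizes $u_h$, it follows that $\max_xv_h(x)\le4v_h(x_h^*)+4\xi_h$.

The information gains of $\ell$ successive curious episodes sum to at most $\mathcal E$ under $p$. As $\tau$ is uniform,
$$2\,\mathbb E[v_h(x^*_h)]\le\mathbb E\big[\mathrm{KL}(M(x_h^*)\,\|\,p_h(x_h^*))\big]+\mathbb E\big[\mathrm{KL}(p_h(x_h^*)\,\|\,q_h(x_h^*))\big]\le\mathcal E/\ell+\zeta.$$
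Also $\mathbb E[\operatorname{Ent}(p_h)]\le\mathcal E$. Therefore
$$\bar v:=\mathbb E\big[\max_xv_h(x)\big]\le6\mathcal E/\ell+6\zeta+4\sqrt\zeta.$$

**From probes to algorithms.** For every probe $x=x_sa$ and every task $M$,
$$\Delta\big(M(s,a),\hat M_h(s,a)\big)\le4\,\Delta\big(M(x),q_h(x)\big).\tag{4}$$
To see this, consider the state sequence of $M$ on $x$. If it has $q_h$-probability at most $1/2$, then $\Delta(M(x),q_h(x))\ge1-1/\sqrt2>1/4$, and (4) is trivial. Otherwise both this sequence and its prefix are the predicted ones. So $M$ reaches $s$ and moves to the same next state as $\hat M_h$. Marginalizing to the last observation gives (4).

Given $h$, a trajectory in $\hat M_h$ is independent of $M$, and each of its $KH$ transitions has a probe. Apply Lemma C.1 with $P'$ the law of this trajectory, and then use (4). For any algorithm, the expected returns in $M$ and in $\hat M_h$ differ, on average over $M\sim p_h$, by at most $4\sqrt{KH\max_xv_h(x)}$.

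The laws of $h$ under $p$ and $q$ are within $\theta(q)$ of each other. By Jensen's inequality,
$$\mathbb E\Big[\sup_{\bar\pi}\big|\mathcal J_p(\bar\pi)-\mathcal J_{\tilde q_J}(\bar\pi)\big|\Big]\le4\sqrt{KH\bar v}+\sqrt{\Lambda/(2N)}.$$
This is at most $\epsilon/2$ when $\ell=\lceil CKH\mathcal E/\epsilon^2\rceil$ and $N\ge C\Lambda SA(KH)^2/\epsilon^4$, for a large constant $C$. The error is then at most $\epsilon$. ∎

## D Proof of Theorem 5.2

We may take $L=\lfloor Q^{1/4}\rfloor\ge K$. Let $\mathbb F$ be the field with $Q^D$ elements, and let $\lambda:\mathbb F\to\{1,\dots,Q\}$ take each value equally often. The actions are $Q$ channels and $Q$ doors.

For each map $c$ from start states to channels, the prior $p_c$ draws a uniform polynomial $f$ over $\mathbb F$ of degree less than $D$. Door $\lambda(f(0))$ pays $1$, and all other actions pay $0$. In state $s$, every channel shows a pair $(u,v)$, where $u$ is drawn afresh and uniformly from $\mathbb F\setminus\{0\}$. Channel $c(s)$ shows $v=f(u)$. The other channels show an independent uniform $v$.

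An algorithm that knows $c$ watches the right channel for $D$ episodes. With probability at least $2/3$ the points $u$ are distinct, and it recovers $f$. It then opens the right door for $3D$ episodes, so its return is at least $1/2$.

Let $\nu$ be the prior in which every channel shows noise and the rewarding door is uniform. Call a life *exposed* if it repeats a value of $u$, or watches a right channel at least $D$ times. The values of $f$ at $0$ and at any $D-1$ other distinct points are independent and uniform. So a transcript with no exposed life has the same probability under $p_c$ as under $\nu$.

Under $\nu$ the transcript does not depend on $c$. Draw $c$ uniformly. An exposed life must satisfy one of three conditions.

- It repeats a value of $u$. This has probability at most $L^2/Q^D$.
- At least $D/2$ of its episodes start in a state already seen in that life. This has probability at most $\binom L{D/2}(L/Q)^{D/2}$.
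- It watches the right channel in $D/2$ distinct states. This has probability at most $\binom L{D/2}Q^{-D/2}$.

Each of these probabilities is at most $Q^{-D/4}$. Count deployment as life $N+1$. Under $\nu$ its expected return is at most $K/Q\le1/8$. Hence for some $c$ the expected return under $p_c$ is at most $1/8+3(N+1)Q^{-D/4}$. Error at most $1/4$ requires a return of at least $1/4$, so $N+1\ge Q^{D/4}/24$. ∎
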